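\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{Registered means determine the distribution of shapes:\\
null causal effects under the Fisher--Rao metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Causal effects on curves are often reported as a difference of means after Fisher--Rao registration to a template. We determine exactly when this difference vanishes for every template. For absolutely continuous outcomes normalised to start at zero and have unit total variation, it does so if and only if the two potential outcomes have the same distribution modulo time warping. For unnormalised outcomes, the condition is equality of the mean starting values and of the size-weighted distributions of shape. No smoothness is assumed, and optimal warps need not exist or be unique.

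We prove a parallel result for Fr\'echet means. The elastic Fr\'echet function determines the law of a normalised amplitude, whereas in a Hilbert space it determines only the mean and the total variance. Hence, for normalised outcomes, a zero Fr\'echet mean effect survives pooling with every unaffected subpopulation only if the two laws of amplitude coincide. We also obtain a Lipschitz kernel on the quotient by warping which is characteristic on normalised amplitudes and whose features are plain alignment scores.
\end{abstract}

\section{Introduction}

\subsection{Background}

When curves show the same features at different times, it is common to align them before averaging. \citet{raykov} bring this practice into causal inference, using the Fisher--Rao registration of \citet{srivastava}. They consider a pointwise effect, which is the difference of the mean potential outcomes after alignment to a fixed template. They also consider a scalar effect $\varphi^{dATE}$, the distance between two Fr\'echet means; see also \citet{kurisu}. They pose kernel learning on the quotient by warping as an open problem. More recently, \citet{chabassier} defined causal estimands through population elastic means, proved that they are well posed under compactness and uniqueness assumptions, and noted that registration as a preprocessing step leaves the estimand unclear.

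The template is chosen by the analyst, so we ask: \emph{what does it mean for the registered effect to be zero whichever template is chosen?} One might expect the answer to be equality of some average shapes. We show that it is equality of \emph{distributions} of shapes, weighted by total variation (Theorem~\ref{thm:registered}). The corresponding question for Fr\'echet means has the same answer, with the square root of the total variation as the weight (Theorem~\ref{thm:frechet}). These are Cram\'er--Wold theorems for time warping in which only the mean of each projection is needed.

Existing methods detect distributional differences by adding a nonlinear step to the geometry. \citet{song} use whole distributions of distances, \citet{giacofci} make kernel tests invariant through a Haar measure, and \citet{christmann} construct universal kernels by composing an injective feature map with, for example, a Gaussian kernel. Our results show that registration is already nonlinear enough.

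The closest mathematical precedents are uniqueness theorems for measures. Injectivity of the cosine transform gives the analogue of Theorem~\ref{thm:frechet} for $\R^d/\{\pm1\}$, including the weighting by size; this is the zonoid equivalence of \citet{molchanov}. \citet{geher} recover measures on tori and spheres from singularities of their distance potentials. \citet{lyons} shows that expected unsquared distances determine a law on a separable Hilbert space. The alignment scores below are max filters in the sense of \citet{cahill}, who use them to separate individual orbits. We know of no earlier result that recovers a distribution from mean alignment scores, or from registered means, under time warping.

Our proof registers the outcomes to rapidly oscillating templates. In the limit the optimal warp solves a boundary value problem that depends smoothly on the local drift of the template, however irregular the outcome is. Each Taylor coefficient of the registered mean pairs one moment of the shape with a differential operator, and the main work is to show that these operators lose no information. The relaxation by oscillation is the classical idea of L.~C.~Young. The limiting functional has the form studied by \citet{deuschel} for increasing subsequences, and the final passage from iterated integrals to laws is familiar from expected signatures \citep{chevyrev}.

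\subsection{Illustration}\label{sec:illustration}

Let $f_{a,b}$ be a daily symptom curve that rises by $a^2$ and then falls by $b^2$. The elastic distance between two such curves is the Euclidean distance between the pairs $(a,b)$. Suppose that every control outcome is $f_{2,2}$, while treatment produces $f_{3,1}$ or $f_{1,3}$ with equal probability. Both arms have Fr\'echet mean $f_{2,2}$, so $\varphi^{dATE}=0$.

Now register the curves to a template that falls by one and then rises by one. A warp can match the rise or the fall of $f_{a,b}$, but not both, and the best alignment score is $\max(a,b)$. Its mean is $3$ under treatment and $2$ under control. A template unlike the data has turned a difference in spread into a difference in means. We show that every difference between the weighted distributions of shapes can be exposed in this way.

Section~\ref{sec:prelim} gives the causal setting. Section~\ref{sec:main} contains the two theorems, Section~\ref{sec:kernel} the kernel, and Section~\ref{sec:discussion} the limitations. The two main ingredients are proved in Appendices~\ref{app:templates} and~\ref{app:moments}.

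\section{Causal Inference Preliminaries}\label{sec:prelim}

Let $\F$ be the space of absolutely continuous functions $f:[0,1]\to\R$. Write $\TV(f)=\int_0^1|\dot f|$, and give $\F$ the norm $|f(0)|+\TV(f)$ and its Borel $\sigma$-algebra. Each unit has covariates $\bm V$, a treatment $X\in\{0,1\}$ and potential outcomes $Y^{(0)},Y^{(1)}\in\F$ with laws $\eta_0,\eta_1$. The following assumption is in force throughout.

\begin{assumption}[Moments]
$\E|Y^{(x)}(0)|+\E\,\TV(Y^{(x)})<\infty$ for $x=0,1$.
\end{assumption}

Our two theorems concern $\eta_0$ and $\eta_1$ only. The next assumption identifies these laws from the observed $(X,\bm V,Y)$ and is used only for estimation.

\begin{assumption}[Back-door]\label{ass:backdoor}
$Y=Y^{(X)}$, $Y^{(x)}\perp X\mid\bm V$ for $x=0,1$, and $\pi(\bm V)=P(X=1\mid \bm V)$ lies in $[\pi_*,1-\pi_*]$ for some $\pi_*>0$.
\end{assumption}

\section{Binary Treatment with Registered Outcomes}\label{sec:main}

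\subsection{Notation and setup}

Let $\overline\Gamma$ be the set of nondecreasing absolutely continuous maps of $[0,1]$ onto itself, and let $\Gamma$ be the group of those with positive derivative almost everywhere. The square-root slope function of $f$ is $q_f=\operatorname{sgn}(\dot f)|\dot f|^{1/2}$. For $\tau\in\overline\Gamma$ the map $q\mapsto q*\tau=(q\circ\tau)\sqrt{\dot\tau}$ preserves the $L_2$ norm, and $q_{f\circ\tau}=q_f*\tau$. The \emph{alignment score} and the \emph{elastic distance} are defined by
\begin{equation}\label{eq:distance}
S(m,f)=\sup_{\tau\in\Gamma}\langle q_m,q_f*\tau\rangle,
\qquad
d(m,f)^2=\TV(m)+\TV(f)-2S(m,f).
\end{equation}
The score is symmetric, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:lipschitz}
|S(m,f)-S(m,f')|\le \TV(m)^{1/2}\,d(f,f').
\end{equation}

Let $\U\subset L_2([0,1])$ be the closed set of functions with values in $\{-1,1\}$, and put $g_u(t)=\int_0^tu$. We use the following facts from \citet[Theorem~1]{lahiri} and \citet[Lemma~11 and Proposition~12]{bruveris}. Every nonconstant $f\in\F$ has a unique representation
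\[
f=f(0)+\TV(f)\,g_{u_f}\circ\tau_f,\qquad u_f\in\U,\quad\tau_f\in\overline\Gamma .
\]
Two nonconstant curves are at distance zero exactly when they have the same $\TV(f)$ and the same $u_f$. In particular, the supremum in \eqref{eq:distance} may be taken over $\overline\Gamma$.

We call $u_f$ the \emph{shape} of $f$, and a class of curves at distance zero an \emph{amplitude}. The map $f\mapsto u_f$ is Borel, since $g_{u_f}$ is obtained from $f$ and the generalised inverse of $\tau_f(t)=\TV(f)^{-1}\int_0^t|\dot f|$.

\begin{defn}
For $p\in\{1/2,1\}$, the \emph{weighted shape law} of arm $x$ is the finite measure
\[
\rho_{x,p}(A)=\E\bigl[\TV(Y^{(x)})^p\,\ind\{u_{Y^{(x)}}\in A\}\bigr],\qquad A\subset\U .
\]
Constant curves contribute zero.
\end{defn}

If $\TV(Y^{(x)})=1$ almost surely, both measures are just the law of the amplitude. To avoid assumptions about optimal warps, we allow registration to have a tolerance.

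\begin{defn}
A \emph{$\delta$-registration} to a template $m\in\F$ is a measurable map $R:\F\to\F$ such that, for all $f$,
\[
Rf(0)=f(0),\qquad d(Rf,f)=0,\qquad
\langle q_m,q_{Rf}\rangle\ge S(m,f)-\delta\sqrt{\TV(m)\TV(f)} .
\]
It is \emph{equivariant} if $\tau_{Rf}$ depends on a nonconstant $f$ only through $u_f$.
\end{defn}

Equivariance says that ties are broken without regard to the level, scale or original timing of the curve. It is automatic for exact registration with unique optima. Equivariant $\delta$-registrations exist for all $m$ and all $\delta>0$. Indeed, take a dense sequence $(u_j)$ in $\U$ and warps $\tau_j$ attaining $S(m,g_{u_j})$ to within $\delta\|q_m\|_2/3$. Then put $Rf=f(0)+\TV(f)\,g_{u_f}\circ\tau_j$ for the first $j$ with $\|u_f-u_j\|_2<\delta/3$, and leave constant curves unchanged.

\subsection{Oscillating templates}

Fix a sufficiently small absolute constant $\epsilon_0\in(0,1/2)$. Call $\beta\in C_c^\infty(\R)$ \emph{small} if $\beta$, $\beta'$ and $\beta''$ have supremum norm less than $\epsilon_0$. On each interval $[(i-1)/N,i/N]$, let $\zeta_N$ equal first $+1$ and then $-1$, with the same integral as $\beta$. The templates $m_N=g_{\zeta_N}$ are zigzags with local drift $\beta$, and $\zeta_N\to\beta$ weakly in $L_2([0,1])$.

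Registration of $g_u$ to $m_N$ will be governed by the functional
\[
J_\beta(u,\gamma)=\int_0^1\sqrt{\tfrac12\bigl(1+\beta(\gamma(t))u(t)\bigr)\dot\gamma(t)}\,dt,
\qquad\gamma\in\Gamma,
\]
where $\gamma$ is the inverse of the registering warp. Its Euler--Lagrange system is
\begin{equation}\label{eq:ode}
\dot s=v\bigl(1+\beta(s)u\bigr),\qquad \dot v=-2v^2\beta'(s)u,\qquad s(0)=0,\quad s(1)=1 .
\end{equation}

\begin{lemma}[The limiting warp]\label{lem:ode}
If $\beta$ is small and $u$ is measurable with $|u|\le1$, then \eqref{eq:ode} has a unique solution with $\|v-1\|_\infty\le1/2$. As an element of $C([0,1])^2$, it depends continuously on $u\in L_2$. It depends smoothly on $\beta$ in any finite-dimensional subspace, with derivatives bounded uniformly in $u$. Moreover $s\in\Gamma$, and for an absolute constant $c>0$,
\begin{equation}\label{eq:growth}
J_\beta(u,\gamma)\le J_\beta(u,s)-c\|\gamma-s\|_\infty^2\qquad\text{for all }\gamma\in\Gamma .
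\end{equation}
\end{lemma}

We write $s_u$ for $s$ when needed, and $J^*_\beta(u)=J_\beta(u,s_u)$.

\begin{lemma}[Convergence of registrations]\label{lem:limit}
Let $\beta$ be small and $u\in\U$. Then $S(m_N,g_u)\to J^*_\beta(u)$. If $\tau_N\in\overline\Gamma$ and $S(m_N,g_u)-\langle\zeta_N,u*\tau_N\rangle\to0$, then $\tau_N\to s_u^{-1}$ pointwise.
\end{lemma}

\begin{proof}[Proofs of Lemmas~\ref{lem:ode} and~\ref{lem:limit}]
See Appendix~\ref{app:templates}.
\end{proof}

For $e\in\{0,1/2\}$ and $\psi\in C_c^\infty(\R)$, define
\[
O_e(\psi,\beta,u)=\int_0^1\psi(s(t))\,v(t)^e\,u(t)\,dt .
\]
The case $e=0$ describes the registered curve, and the case $e=1/2$ describes the derivative of the score. The next proposition is the core of the paper.

\begin{prop}\label{prop:core}
Let $e\in\{0,1/2\}$ and let $\nu$ be a finite signed Borel measure on $\U$. If $\int O_e(\psi,\beta,u)\,d\nu(u)=0$ for all $\psi\in C_c^\infty(\R)$ and all small $\beta$, then $\nu=0$.
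\end{prop}

\begin{proof}
See Appendix~\ref{app:moments}.
\end{proof}

\subsection{Pointwise effects after registration}

\begin{thm}[Registered means determine the weighted shape law]\label{thm:registered}
Consider the condition
\begin{equation}\label{eq:null}
\E\,Y^{(1)}(0)=\E\,Y^{(0)}(0)\quad\text{and}\quad\rho_{1,1}=\rho_{0,1}.
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:null} holds, then $\E[RY^{(1)}]=\E[RY^{(0)}]$ for every equivariant registration $R$ to every template.
\item[(b)] If \eqref{eq:null} fails, there are a piecewise linear template $m$ with slopes $\pm1$, a time $\sigma\in[0,1]$ and $\delta\in(0,1]$ such that
\[
\bigl|\E[R_1Y^{(1)}(\sigma)]-\E[R_0Y^{(0)}(\sigma)]\bigr|\ge\delta
\]
for all $\delta$-registrations $R_0,R_1$ to $m$, equivariant or not.
\end{enumerate}
\end{thm}

\begin{proof}
(a) If $\tau^u$ is the warp that $R$ assigns to the shape $u$, then
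\[
\E[RY^{(x)}(\sigma)]=\E\,Y^{(x)}(0)+\int g_u(\tau^u(\sigma))\,d\rho_{x,1}(u).
\]

(b) Suppose that no such $m,\sigma,\delta$ exist. Fix a small $\beta$ and a time $\sigma$. For each $N$ there are then $(1/N)$-registrations $R_{0,N},R_{1,N}$ to $m_N$ whose two means at $\sigma$ differ by less than $1/N$. By Lemma~\ref{lem:limit}, for every nonconstant $f$ with shape $u$,
\[
R_{x,N}f(\sigma)\longrightarrow f(0)+\TV(f)\,g_u\bigl(s_u^{-1}(\sigma)\bigr).
\]
Constant curves are unchanged, and $|R_{x,N}f(\sigma)|\le|f(0)|+\TV(f)$. With $\nu=\rho_{1,1}-\rho_{0,1}$, dominated convergence gives
\[
\E\,Y^{(1)}(0)-\E\,Y^{(0)}(0)+\int g_u\bigl(s_u^{-1}(\sigma)\bigr)\,d\nu(u)=0 .
\]
Taking $\sigma=0$ shows that the mean starting values agree. Hence the integral vanishes for every $\sigma$. Integration by parts gives
\[
O_0(\psi,\beta,u)=\psi(1)g_u(1)-\int_0^1\psi'(\sigma)\,g_u\bigl(s_u^{-1}(\sigma)\bigr)\,d\sigma ,
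\]
so $\int O_0\,d\nu=0$. Proposition~\ref{prop:core} yields $\nu=0$, and \eqref{eq:null} holds.
\end{proof}

\begin{rem}
The detecting template can be smooth. If $\|q_{m'}-q_m\|_2\le\delta/4$, then by \eqref{eq:lipschitz} every $(\delta/4)$-registration to $m'$ is a $\delta$-registration to $m$. So a nonempty open set of templates detects the effect, and this set contains polynomials.
\end{rem}

\subsection{Fr\'echet mean effects}

\begin{prop}[Mean scores determine the measure]\label{prop:scores}
Let $\nu$ be a finite signed Borel measure on $\U$. If $\int S(g_\zeta,g_u)\,d\nu(u)=0$ for every step function $\zeta\in\U$, then $\nu=0$.
\end{prop}

\begin{proof}
Lemma~\ref{lem:limit} and bounded convergence give $\int J^*_\beta\,d\nu=0$ for every small $\beta$. The functions $\epsilon\mapsto J^*_{\beta+\epsilon\psi}(u)$ and $\epsilon\mapsto J_{\beta+\epsilon\psi}(u,s_u)$ are differentiable near zero, where $s_u$ is the solution for $\beta$. The first dominates the second and they agree at zero, so they have the same derivative there. By \eqref{eq:ode}, this derivative is $2^{-3/2}O_{1/2}(\psi,\beta,u)$. The uniform bounds in Lemma~\ref{lem:ode} allow differentiation under the integral, and Proposition~\ref{prop:core} applies.
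\end{proof}

The \emph{Fr\'echet function} of a law $\eta$ with $\int\TV\,d\eta<\infty$ is $\V_\eta(f)=\int d(f,y)^2\,d\eta(y)$. We do not assume that it has a minimiser. Let $F_\kappa(\eta)=\{f:\V_\eta(f)\le\inf\V_\eta+\kappa\}$ and put
\[
\underline\varphi(\eta,\eta')=\lim_{\kappa\downarrow0}\ \inf\{d(f,f'):f\in F_\kappa(\eta),\ f'\in F_\kappa(\eta')\}.
\]
Any Fr\'echet mean of $\eta$ is at distance at least $\underline\varphi(\eta,\eta')$ from any Fr\'echet mean of $\eta'$. In particular, $\underline\varphi\le\varphi^{dATE}$ whenever the latter is defined.

\begin{thm}[Null effects that survive pooling]\label{thm:frechet}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\rho_{1,1/2}=\rho_{0,1/2}$.
\item[(ii)] $\V_{\eta_1}-\V_{\eta_0}$ is constant on $\F$.
\item[(iii)] For every $\lambda\in(0,1)$ and every point mass $\eta$ on $\F$,
\[
\underline\varphi\bigl(\lambda\eta_1+(1-\lambda)\eta,\ \lambda\eta_0+(1-\lambda)\eta\bigr)=0 .
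\]
\end{enumerate}
When they hold, the two mixtures in (iii) have the same set of Fr\'echet means for every law $\eta$ with $\int\TV\,d\eta<\infty$.
\end{thm}

\begin{proof}
By \eqref{eq:distance},
\[
\V_{\eta_x}(m)=\TV(m)+\E\,\TV(Y^{(x)})-2\int S(m,g_u)\,d\rho_{x,1/2}(u).
\]
So (i) implies (ii). Conversely, under (ii) the integral of $S(m,g_u)$ against $\rho_{1,1/2}-\rho_{0,1/2}$ does not depend on $m$. It vanishes at $m=0$, so Proposition~\ref{prop:scores} gives (i). Under (ii) the Fr\'echet functions of the two mixtures differ by a constant, which gives (iii) and the last assertion.

To deduce (ii) from (iii) we use the envelope of \citet{moreau}. Fix $m\in\F$ and put
\[
\mathcal E_x(r)=\inf_{f\in\F}\bigl\{\V_{\eta_x}(f)+r\,d(f,m)^2\bigr\},\qquad r\ge0 .
\]
This function is concave, nondecreasing and upper semicontinuous, hence continuous on $[0,\infty)$. It is at most $\V_{\eta_x}(m)$. As $r\to\infty$, near-minimisers converge to $m$ in $d$, and $\V_{\eta_x}^{1/2}$ is $1$-Lipschitz. Thus $\mathcal E_x(r)\to\V_{\eta_x}(m)$, and
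\begin{equation}\label{eq:envelope}
\V_{\eta_x}(m)-\inf\V_{\eta_x}=\int_0^\infty\mathcal E_x'(r)\,dr .
\end{equation}
Let $r>0$ be a point where both envelopes are differentiable. If $(f_k)$ is a minimising sequence for $\mathcal E_x(r)$, then for all $r'\ge0$,
\[
\mathcal E_x(r')\le\mathcal E_x(r)+(r'-r)\,d(f_k,m)^2+o(1).
\]
This forces $d(f_k,m)^2\to\mathcal E_x'(r)$. Apply (iii) with $\lambda=1/(1+r)$ and the point mass at $m$. It provides minimising sequences for the two arms whose mutual distance tends to zero, so $\mathcal E_1'(r)=\mathcal E_0'(r)$. Now \eqref{eq:envelope} gives (ii).
\end{proof}

The mixtures in (iii) describe a population enlarged by a stratum on which treatment has no effect at all. For ordinary means, a zero effect stays zero after such pooling. In the example of Section~\ref{sec:illustration}, condition (i) fails, so some such pooling makes the Fr\'echet mean effect strictly positive.

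\begin{rem}
Taking a quotient does not by itself produce this behaviour. Consider $L_2$ of the circle modulo shifts, the restricted model in Appendix~B.3 of \citet{raykov}. The unit vectors $q_{\pm,j}(t)=\pm2^{-1/2}+\cos(2\pi jt)$, $j=1,2$, lie in four different orbits. Against any template, the score of $q_{\pm,j}$ is a term depending on the sign plus a term depending on $j$. So the uniform laws on $\{q_{+,1},q_{-,2}\}$ and on $\{q_{-,1},q_{+,2}\}$ have the same Fr\'echet function.
\end{rem}

\section{Kernel-based Inference on the Quotient}\label{sec:kernel}

Enumerate as $m^{(1)},m^{(2)},\dots$ the curves $g_\zeta$ for which $\zeta\in\U$ is a step function with rational breakpoints. Choose $w_j>0$ with $\sum_jw_j=1$, and define
\[
\Psi(f)=\bigl(\sqrt{w_j}\,S(m^{(j)},f)\bigr)_{j\ge1}\in\ell_2,\qquad
k_{\mathrm{el}}(f,f')=\langle\Psi(f),\Psi(f')\rangle .
\]
This is a positive definite kernel on amplitudes. The associated effect and its estimator from $n$ independent observations, with known propensity score, are
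\[
\varphi^{\mathrm{el}}=\bigl\|\E\Psi(Y^{(1)})-\E\Psi(Y^{(0)})\bigr\|,\qquad
\hat\varphi^{\mathrm{el}}=\Bigl\|\frac1n\sum_{i=1}^n\Bigl(\frac{X_i}{\pi(\bm V_i)}-\frac{1-X_i}{1-\pi(\bm V_i)}\Bigr)\Psi(Y_i)\Bigr\| .
\]

\begin{cor}
\leavevmode
\begin{enumerate}
\item[(a)] $\varphi^{\mathrm{el}}\le\E\,d(Y^{(1)},Y^{(0)})$, and $\varphi^{\mathrm{el}}=0$ if and only if $\rho_{1,1/2}=\rho_{0,1/2}$.
\item[(b)] On amplitudes of unit total variation, $k_{\mathrm{el}}$ is characteristic. For every compact set $A$ of such amplitudes, the linear span of the scores $S(m^{(j)},\cdot)$ is dense in $C(A)$.
\item[(c)] Under Assumption~\ref{ass:backdoor},
\[
\E\bigl(\hat\varphi^{\mathrm{el}}-\varphi^{\mathrm{el}}\bigr)^2\le\frac{\E\,\TV(Y^{(0)})+\E\,\TV(Y^{(1)})}{\pi_*\,n}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
By \eqref{eq:lipschitz}, $\Psi$ is $1$-Lipschitz and $\|\Psi(f)\|^2\le\TV(f)$. This gives the inequality in (a). Step functions with rational breakpoints are dense in $\U$, so Proposition~\ref{prop:scores} shows that no nonzero finite signed measure on $\U$ annihilates all the scores. This gives the rest of (a).

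The map sending $u$ to the amplitude of $g_u$ is a continuous bijection from the Polish space $\U$ onto the amplitudes of unit total variation, hence a Borel isomorphism. So (b) follows from the same fact and the Hahn--Banach theorem.

In (c), each summand has mean $\E\Psi(Y^{(1)})-\E\Psi(Y^{(0)})$ and expected squared norm at most $\pi_*^{-1}\sum_x\E\,\TV(Y^{(x)})$. The bound follows from independence and the triangle inequality.
\end{proof}

\section{Discussion}\label{sec:discussion}

A registered mean effect that vanishes for every template is a statement about whole distributions of shapes. So is a Fr\'echet mean effect that vanishes after every pooling. A null result for one template, or one study population, should therefore be reported as specific to that choice. On the other hand, varying the template gives access to distributional effects using only registration and averaging. The theorems also identify what stays invisible: the original timing of the curves, and any change in their sizes that preserves the weighted shape law.

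The results are qualitative, and we report no experiments. The detecting template depends on the two laws, and we give no bound on its number of turning points or on the size of the effect it reveals. We do not know whether templates with a bounded number of turning points suffice, or whether a generic template detects a given alternative. Finally, the proof uses the identity $u^2=1$ for the direction of a scalar curve, and it does not cover vector-valued outcomes.

\appendix

\section{Registration to oscillating templates}\label{app:templates}

\subsection{Proof of Lemma~\ref{lem:ode}}

For later use we allow boundary values $s(0)=y_0$ and $s(1)=y_1$ with $|y_0|,|y_1-1|<1/8$. Let $G(t,x)=\min(t,x)-tx$. The boundary value problem is equivalent to
\begin{equation}\label{eq:integral}
\begin{aligned}
s(t)&=y_0+(y_1-y_0)t+\int_0^1\bigl[2G(t,x)\,v^2\beta'(s)+(\ind_{x<t}-t)\,v\beta(s)\bigr]u(x)\,dx,\\
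v(t)&=y_1-y_0+\int_0^1\bigl[2(\ind_{t<x}-x)\,v^2\beta'(s)-v\beta(s)\bigr]u(x)\,dx,
\end{aligned}
\end{equation}
where $s$ and $v$ inside the integrals are evaluated at $x$. For small $\epsilon_0$, the right side maps the closed set $\{(s,v)\in C([0,1])^2:\|v-1\|_\infty\le1/2\}$ into its interior and has Lipschitz constant at most $1/2$. It is continuous in $u$. It is smooth in $(s,v)$, in $y=(y_0,y_1)$ and in $\beta$ within a finite-dimensional subspace, with bounds uniform in $u$. The contraction principle and the implicit function theorem give existence, uniqueness and the stated dependence, including smoothness in $y$.

Now let $y=(0,1)$. Since $\dot s\ge1/4$, we have $s\in\Gamma$. Given $\gamma\in\Gamma$, put
\[
\xi=\gamma-s,\qquad W=1+\beta(\gamma)u,\qquad I=\int_0^1\bigl(\sqrt{\dot\gamma}-\sqrt{vW}\bigr)^2dt .
\]
We have the identity
\[
2\sqrt{W\dot\gamma}=v^{-1/2}\dot\gamma+v^{1/2}W-v^{-1/2}\bigl(\sqrt{\dot\gamma}-\sqrt{vW}\bigr)^2,
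\]
whose last term vanishes when $\gamma=s$. Subtract the identity for $s$ from the identity for $\gamma$. Integrate by parts, using $\xi(0)=\xi(1)=0$ and $\frac{d}{dt}v^{-1/2}=v^{1/2}\beta'(s)u$. With absolute constants $C$, this gives
\[
2^{3/2}\bigl(J_\beta(u,\gamma)-J_\beta(u,s)\bigr)
\le\int_0^1v^{1/2}u\bigl[\beta(\gamma)-\beta(s)-\beta'(s)\xi\bigr]dt-\frac I2
\le C\epsilon_0\|\xi\|_\infty^2-\frac I2 .
\]
Also $\dot\xi=(\dot\gamma-vW)+vu(\beta(\gamma)-\beta(s))$. The Cauchy--Schwarz inequality gives $\|\dot\gamma-vW\|_1\le C\sqrt I$, so $\|\xi\|_\infty\le C\sqrt I+C\epsilon_0\|\xi\|_\infty$. For small $\epsilon_0$ these two estimates imply \eqref{eq:growth}. \qed

\subsection{Proof of Lemma~\ref{lem:limit}}

Let $\kappa>0$ and choose a step function $\tilde u\in\U$ with $\|u-\tilde u\|_2\le\kappa$. Replacing $u$ by $\tilde u$ changes each of $\langle\zeta_N,u*\tau\rangle$ and $J_\beta(u,\gamma)$ by at most $\kappa$, uniformly in the warp. Let $\tilde u=\tilde u_j$ on $(t_{j-1},t_j)$, where $0=t_0<\dots<t_k=1$. For $0=\sigma_0\le\dots\le\sigma_k=1$ and $|\zeta|\le1$, put
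\[
B_\zeta(\bm\sigma)=\sum_{j=1}^k\Bigl((t_j-t_{j-1})\int_{\sigma_{j-1}}^{\sigma_j}\frac{1+\tilde u_j\zeta}{2}\Bigr)^{1/2}.
\]
Then $B_{\zeta_N}\to B_\beta$ uniformly, and $B_\beta$ is continuous. The Cauchy--Schwarz inequality on each interval gives two facts.
\begin{enumerate}
\item[(A)] If $\tau\in\overline\Gamma$ and $\tau(\sigma_j)=t_j$ for all $j$, then $\langle\zeta_N,\tilde u*\tau\rangle\le B_{\zeta_N}(\bm\sigma)$. Equality holds if $\dot\tau$ is proportional to $\ind\{\zeta_N=\tilde u_j\}$ on each $(\sigma_{j-1},\sigma_j)$. For a fixed strictly increasing $\bm\sigma$, such a $\tau$ exists when $N$ is large.
\item[(B)] If $\bm\sigma$ is strictly increasing, then $B_\beta(\bm\sigma)$ is the maximum of $J_\beta(\tilde u,\gamma)$ over $\gamma\in\Gamma$ with $\gamma(t_j)=\sigma_j$ for all $j$. It is attained when $(1+\tilde u_j\beta(\gamma))\dot\gamma$ is constant on each $(t_{j-1},t_j)$.
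\end{enumerate}
Taking $\sigma_j=s(t_j)$ gives $\liminf_N S(m_N,g_u)\ge J^*_\beta(u)-2\kappa$, and $\kappa$ is arbitrary.

For the upper bound, take any sequence $\tau_N\in\overline\Gamma$ and any $\theta\in(0,1)$, and choose $r_N$ with $\tau_N(r_N)=\theta$. Let $(r,I)$ be a limit point of $(r_N,\langle\zeta_N,u*\tau_N\rangle)$. Refine the partition so that $t_i=\theta$ for some $i$. By (B) and \eqref{eq:growth},
\[
B_\beta(\bm\sigma)\le J^*_\beta(u)+\kappa-c|\sigma_i-s(\theta)|^2
\]
for strictly increasing $\bm\sigma$, and by continuity for all $\bm\sigma$. Apply (A) with preimages $\sigma_j$ of $t_j$ under $\tau_N$, taking $\sigma_i=r_N$. Passing to the limit and letting $\kappa\to0$ yields
\[
I\le J^*_\beta(u)-c|r-s(\theta)|^2 .
\]
This proves that the scores converge to $J_\beta^*(u)$. If the $\tau_N$ are asymptotically optimal, then $I=J_\beta^*(u)$, so $r_N\to s(\theta)$. Since this holds for every $\theta$, the $\tau_N$ are monotone and $s$ is a homeomorphism, $\tau_N\to s^{-1}$ pointwise. \qed

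\section{Recovering the moments of the shape}\label{app:moments}

Fix $e\in\{0,1/2\}$. Write $\Sigma_n=\{0<t_1<\dots<t_n<1\}$ and $\beta^{\otimes n}(t)=\prod_j\beta(t_j)$, and let $\partial_j$ denote differentiation in the $j$th variable. In a product of differential expressions, coefficients are always placed to the left of all derivatives, so they are never differentiated.

\subsection{The Taylor coefficients}

\begin{lemma}\label{lem:taylor}
For each $n\ge2$ there is a differential operator $K_n$ with polynomial coefficients and the following properties.
\begin{enumerate}
\item[(a)] For $\beta\in C_c^\infty(\R)$ and measurable $|u|\le1$, the Taylor coefficient of $\epsilon^{n-1}$ in $O_e(\beta,\epsilon\beta,u)$ is $\int_{\Sigma_n}(K_n\beta^{\otimes n})\,u^{\otimes n}\,dt$.
\item[(b)] $K_n$ maps the space $t_1\R[t_1,\dots,t_n]$ onto itself.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In \eqref{eq:integral}, take $y=(0,1)$ and replace $\beta$ by $\epsilon\beta$. Substitute the equation into itself repeatedly, using Taylor's formula at $(s,v)=(t,1)$. This gives the usual expansion over rooted trees with $n$ vertices. The root carries the factor $\beta(s)v^e$. Every other vertex carries one of the four summands in the brackets of \eqref{eq:integral}. It differentiates the factor of its parent in $s$ or in $v$, according to the line from which the summand came. Labelling the vertices in the order of their integration variables turns the expansion into an integral over $\Sigma_n$ of a sum over labelled rooted trees.

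Every vertex carries exactly one factor $\beta$, and derivatives in $v$ produce only constants. Thus (a) holds with $K_n$ a linear combination of products over the edges of a tree, in which the edge from a child $j$ to its parent $i$ contributes one of
\begin{equation}\label{eq:edges}
(t_{\min(i,j)}-t_it_j)\,\partial_i\partial_j,\qquad(\ind_{j<i}-t_i)\,\partial_i,\qquad(\ind_{i<j}-t_j)\,\partial_j,\qquad1 .
\end{equation}
The same sum over labelled trees arises if we replace the measure $\epsilon u(x)\,dx$ by masses $c_j$ at the points $t_j$, solve in formal power series, and extract the coefficient of $c_1\cdots c_n$ in $\sum_ic_i\beta(s(t_i))v(t_i)^e$. Using a separate function $\beta_j$ at each $t_j$ computes $K_n(\beta_1\otimes\dots\otimes\beta_n)$.

(b) In \eqref{eq:edges}, each $\partial_1$ comes with a factor $t_1$. So $K_n$ preserves divisibility by $t_1$. No expression in \eqref{eq:edges} raises the total degree. The degree-preserving part of $K_n$ is obtained by deleting the minima and the indicators from \eqref{eq:edges}, or equivalently from \eqref{eq:integral}.

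To evaluate this part on $t^k=\prod_jt_j^{k_j}$, take $\beta_j(s)=s^{k_j}$ in the formal system. After the deletion, $v$ does not depend on $t$, we have $s(t)=tv$, and
\[
v=1+\sum_jc_j\Lambda_j(v),\qquad\Lambda_j(v)=-(2k_j+1)\,t_j^{k_j}\,v^{k_j+1}.
\]
By Lagrange inversion, the coefficient of $\prod_{j\ne i}c_j$ in $v^{k_i+e}$ is
\[
\frac{d^{n-2}}{dv^{n-2}}\Bigl[(k_i+e)\,v^{k_i+e-1}\prod_{j\ne i}\Lambda_j(v)\Bigr]_{v=1}.
\]
Multiplying by $t_i^{k_i}$ and summing over $i$ gives $K_nt^k=\lambda_kt^k+{}$terms of lower degree, where
\[
\lambda_k=(-1)^{n-1}\prod_{l=1}^{n-2}\bigl(|k|+e+l\bigr)\ \sum_{i=1}^n(k_i+e)\prod_{j\ne i}(2k_j+1).
\]
This number is nonzero if $k_1\ge1$. So on the polynomials divisible by $t_1$ of degree at most any given bound, $K_n$ is triangular with nonzero diagonal, and hence onto.
\end{proof}

\subsection{Behaviour near the diagonals}

Templates supply only symmetric test functions, whereas Lemma~\ref{lem:taylor}(b) needs nonsymmetric polynomials. We will extend a polynomial symmetrically from $\Sigma_n$ and smooth it across the diagonals. Individual trees are too singular for this purpose. The following description of $K_n$ accounts for their cancellations.

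\begin{lemma}\label{lem:structure}
On $\Sigma_n$, the operator $K_n$ is a finite sum, with bounded coefficients, of products of expressions of the following types:
\begin{align*}
\text{type I:}\quad&\sum_jt_j\partial_j,\quad\sum_j(1-t_j)\partial_j,\quad\sum_{j<i}(t_j-t_i)\partial_j,\quad\sum_{j>i}(t_j-t_i)\partial_j;\\
\text{type II}_i\text{:}\quad&\partial_i,\quad\sum_{j<i}\partial_j,\quad\sum_{j>i}\partial_j .
\end{align*}
Each product has at most one factor of type II$_i$ for each $i\in\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
Use the coordinates $z=(a,b)=(s-tv,\ s+(1-t)v)$. Then $v=b-a$ and $s=\ell_t(z)$, where $\ell_t(z)=(1-t)a+tb$. The differential equation in \eqref{eq:ode}, with $\epsilon\beta$ in place of $\beta$, becomes $\dot z=\epsilon u(t)Z_t(z)$, where
\[
Z_t=v\,\beta(\ell_t)\,T-2v^2\beta'(\ell_t)\,D_t,\qquad T=\partial_a+\partial_b,\qquad D_t=-t\,\partial_a+(1-t)\,\partial_b .
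\]
Let $A_t(z)$ and $B_t(z)$ be the values $s(0)$ and $s(1)$ of the solution passing through $z$ at time $t$. For small $\epsilon$, the map $(A_t,B_t)$ is $C^1$-close to the identity near $(0,1)$. Its inverse sends $y$ to the position $z^y(t)$ of the solution with boundary values $y$.

Put $H_t=\beta(\ell_t)v^e$. Let $\chi_0,\chi_1$ be smooth functions whose derivatives are supported in small neighbourhoods of $0$ and $1$ respectively. A change of variables gives
\begin{equation}\label{eq:change}
\iint\chi_0'(y_0)\chi_1'(y_1)\,H_t(z^y(t))\,dy=\iint H_t\,\{\chi_0(A_t),\chi_1(B_t)\}\,dz,
\end{equation}
where the bracket is the Jacobian
\[
\{P,Q\}=\partial_aP\,\partial_bQ-\partial_bP\,\partial_aQ=(TP)(D_tQ)-(D_tP)(TQ).
\]
Iterating the fundamental theorem of calculus gives the Chen--Fliess expansions, as Taylor expansions in $\epsilon$ with values in $C^1$:
\begin{align*}
\chi_0(A_t)&\sim\sum_{r\ge0}(-\epsilon)^r\int_{0<x_1<\dots<x_r<t}Z_{x_r}\cdots Z_{x_1}\chi_0(a)\ u^{\otimes r}(x)\,dx,\\
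\chi_1(B_t)&\sim\sum_{r\ge0}\epsilon^r\int_{t<x_1<\dots<x_r<1}Z_{x_1}\cdots Z_{x_r}\chi_1(b)\ u^{\otimes r}(x)\,dx .
\end{align*}
Here the vector fields in $z$ are composed in the ordinary way. Multiply \eqref{eq:change} by $u(t)$ and integrate over $t$. The coefficient of $\epsilon^{n-1}$ on the right is the integral over $\Sigma_n$ of $u^{\otimes n}$ times
\begin{equation}\label{eq:brackets}
\sum_{i=1}^n(-1)^{i-1}\iint H_{t_i}\bigl\{Z_{t_{i-1}}\cdots Z_{t_1}\chi_0(a),\ Z_{t_{i+1}}\cdots Z_{t_n}\chi_1(b)\bigr\}\,dz .
\end{equation}

Expand \eqref{eq:brackets} by the Leibniz rule, treating the product of all $\beta$ factors on which a derivative acts as a single factor. Each of $\chi_0,\chi_1$ is differentiated at least once. Integrate by parts in $a$ and $b$ until each is differentiated exactly once. Derivatives falling on $\chi_0$, $\chi_1$ or powers of $v$ contribute bounded coefficients. For derivatives falling on the $\beta$ factors, use
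\[
\partial_a\ell_{t_j}=1-t_j,\qquad\partial_b\ell_{t_j}=t_j,\qquad D_{t_i}\ell_{t_j}=t_j-t_i,\qquad T\ell_{t_j}=1 .
\]
The integrations by parts act on all $n$ factors and give type I. A field $D_{t_i}$ or $T$ belonging to index $i$ acts on exactly the factors with $j<i$, or exactly those with $j>i$. So $D_{t_i}$ gives type I and $T$ gives type II$_i$. Each summand of $Z_{t_i}$ contains either $T$ or the derivative $\beta'$, which is $\partial_i$, but not both. The index carrying $H_{t_i}$ contributes one $T$, from the bracket, and no $\beta'$. Hence every index contributes at most one factor of its type II.

The products $\chi_0'\otimes\chi_1'$ can approximate the point mass at $(0,1)$, where $\ell_{t_j}=t_j$ and $v=1$. We conclude that Lemma~\ref{lem:taylor}(a) also holds for an operator $\widetilde K_n$ of the stated form. Since $u$ is an arbitrary function with $|u|\le1$, polarisation gives $\widetilde K_n\beta^{\otimes n}=K_n\beta^{\otimes n}$ on $\Sigma_n$. The jets of $\beta$ at distinct points can be prescribed independently, so $\widetilde K_n=K_n$ there.
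\end{proof}

Given a polynomial $P$ on $\R^n$, let $\Phi=P\circ\mathrm{sort}$, where $\mathrm{sort}$ arranges the coordinates in increasing order. For $0<h<1$, let $\Phi_h$ be the convolution of $\Phi$, in each variable, with $h^{-1}\vartheta(\cdot/h)$. Here $\vartheta$ is a fixed smooth probability density supported in $[-1/2,1/2]$. The function $\Phi_h$ is smooth and symmetric. For $J\subset\{1,\dots,n-1\}$, put
\[
E_J(h)=\{t\in\Sigma_n:\ t_{j+1}-t_j\le h\text{ exactly for }j\in J\}.
\]

\begin{lemma}\label{lem:diagonal}
There is a constant $C$, independent of $h$, such that $|K_n\Phi_h|\le Ch^{-|J|}$ on $E_J(h)$. Moreover, $K_n\Phi_h\to K_nP$ pointwise on $\Sigma_n$ as $h\to0$.
\end{lemma}

\begin{proof}
The second assertion holds because $\Phi=P$ near each point of $\Sigma_n$. For the first, we may assume that $P$ is a monomial. Fix $t\in E_J(h)$ and split the indices into maximal blocks $Q$ joined by gaps in $J$. Then $\sum_Q(|Q|-1)=|J|$. Different blocks are more than $h$ apart, so near $t$ we have $\Phi_h=\prod_Q\Phi_h^Q$. Here $\Phi^Q_h$ is the mollification of $P_Q\circ\mathrm{sort}$, and $P_Q$ is the part of $P$ in the variables of $Q$.

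Put $\partial_Q=\sum_{j\in Q}\partial_j$. Sorting commutes with adding the same number to all coordinates, so
\[
\partial_Q^r(P_Q\circ\mathrm{sort})=(\partial_Q^rP_Q)\circ\mathrm{sort}.
\]
This function is locally Lipschitz for every $r$. Therefore, for each $r$ and each multi-index $\alpha$ supported in $Q$,
\begin{equation}\label{eq:mollifier}
|\partial^\alpha\partial_Q^r\Phi^Q_h|\le C\,h^{-\max(|\alpha|-1,0)} .
\end{equation}

The coefficient of $\partial_j$ in a type I expression is a bounded $1$-Lipschitz function of $t_j$, and a block has diameter at most $nh$. So a type I expression is a combination, with bounded coefficients, of the $\partial_Q$ and the $h\partial_j$. A type II$_i$ expression is a sum of some $\partial_Q$ and some $\partial_j$ with $j$ in the block of $i$. By Lemma~\ref{lem:structure}, $K_n$ at $t$ is thus a sum of a bounded number of terms, with bounded coefficients, of the form
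\[
\prod_Qh^{l_Q}\,\partial^{\alpha_Q}\partial_Q^{r_Q},\qquad|\alpha_Q|\le|Q|+l_Q .
\]
By \eqref{eq:mollifier}, each such term applied to $\Phi_h$ is at most $C\prod_Qh^{-(|Q|-1)}=Ch^{-|J|}$ in absolute value.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:core}}

Choose a jointly measurable version of $(u,t)\mapsto u(t)$, for instance the upper right derivative of $g_u$. Define the bounded symmetric functions
\[
M_n(t)=\int_\U u(t_1)\cdots u(t_n)\,d\nu(u),\qquad M_0=\nu(\U).
\]
We show that they all vanish almost everywhere. Since $u=\pm1$, we have $|u(t_j)u(t_{j+1})-1|=|u(t_{j+1})-u(t_j)|$. So if $t'$ denotes $t$ with $t_j$ and $t_{j+1}$ removed, then almost everywhere
\begin{equation}\label{eq:collapse}
|M_n(t)-M_{n-2}(t')|\le\int_\U|u(t_{j+1})-u(t_j)|\,d|\nu|(u).
\end{equation}
Continuity of translation in $L_1$ and dominated convergence give
\begin{equation}\label{eq:modulus}
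\varpi(h):=\frac1h\int_\U\int_0^h\int_0^{1-x}|u(t+x)-u(t)|\,dt\,dx\,d|\nu|(u)\longrightarrow0\qquad(h\to0).
\end{equation}

\paragraph{Step 1: orders zero, one and two.}
Taking $\beta=0$ in the hypothesis gives $\int\psi M_1=0$ for all $\psi$, so $M_1=0$.

Next fix $\theta\in(0,1)$, $\beta\in C_c^\infty(0,\theta)$ and $\psi\in C_c^\infty(\theta,1)$. By \eqref{eq:integral},
\[
\frac{d}{d\epsilon}O_e(\psi,\epsilon\beta,u)\Big|_{\epsilon=0}
=\int_0^\theta\bigl(2x\beta'(x)+\beta(x)\bigr)u(x)\,dx\ \int_\theta^1\bigl((1-t)\psi'(t)-e\psi(t)\bigr)u(t)\,dt .
\]
The integral of this expression against $\nu$ is zero. The functions $2x\beta'+\beta$ are dense in $L_1(0,\theta)$. Indeed, a function that annihilates them is a multiple of $x^{-1/2}$, and the only bounded multiple is zero. In the same way the functions $(1-t)\psi'-e\psi$ are dense in $L_1(\theta,1)$, because their annihilators are the multiples of $(1-t)^{e-1}$. Hence $M_2=0$ on $(0,\theta)\times(\theta,1)$ for every $\theta$, and so $M_2=0$.

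Finally, integrate \eqref{eq:collapse} with $n=2$ over the strip $0<t_2-t_1\le h$, whose area is at least $h/2$. This gives $|M_0|\le2\varpi(h)$, so $M_0=0$.

\paragraph{Step 2: induction.}
Let $n\ge3$ and suppose $M_{n-2}=0$. Differentiate the identity $\int O_e(\beta,\epsilon\beta,u)\,d\nu=0$ a total of $n-1$ times at $\epsilon=0$, which Lemma~\ref{lem:ode} permits. By Lemma~\ref{lem:taylor}(a),
\[
\int_{\Sigma_n}M_n\,K_n\beta^{\otimes n}\,dt=0\qquad\text{for every }\beta\in C_c^\infty(\R).
\]
By polarisation, $\beta^{\otimes n}$ can be replaced by any symmetric polynomial. By approximation in $C^{2n}([0,1]^n)$, it can be replaced by any smooth symmetric function. In particular, $\int_{\Sigma_n}M_nK_n\Phi_h\,dt=0$ for the function $\Phi_h$ built from any polynomial $P$.

Suppose $J\ne\emptyset$ and choose $j\in J$. For fixed $(t_j,t_{j+1})$, the remaining coordinates of a point of $E_J(h)$ range over a set of measure at most $h^{|J|-1}$. So \eqref{eq:collapse} and $M_{n-2}=0$ give
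\[
\int_{E_J(h)}|M_n|\,dt\le h^{|J|}\varpi(h).
\]
By Lemma~\ref{lem:diagonal} and \eqref{eq:modulus}, the contribution of $E_J(h)$ to $\int M_nK_n\Phi_h$ tends to zero. On $E_\emptyset(h)$ the integrand is uniformly bounded, so dominated convergence applies. We obtain
\[
\int_{\Sigma_n}M_n\,K_nP\,dt=0\qquad\text{for every polynomial }P .
\]
By Lemma~\ref{lem:taylor}(b), $t_1M_n$ is orthogonal to every polynomial on $\Sigma_n$. Hence $M_n=0$ on $\Sigma_n$, and by symmetry on $[0,1]^n$.

\paragraph{Step 3: conclusion.}
We have shown that $\nu$ annihilates the constants and every product $\prod_j\langle\psi_j,u\rangle$ with $\psi_j\in L_2$. The set $\{u\in L_2:|u|\le1\}$ is compact and metrisable in the weak topology. By the Stone--Weierstrass theorem, these functions span a dense subspace of its continuous functions. The weak and norm topologies of this set have the same Borel sets, so $\nu=0$. \qed

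\end{document}
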